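\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Ck}{\mathcal{C}_k}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Sh}[1]{\mathsf{Sh}_{#1}}
\newcommand{\Pv}[1]{\mathsf{Pr}_{#1}}
\newcommand{\Det}{\operatorname{Det}}
\newcommand{\Samp}{\operatorname{Samp}}
\newcommand{\DCFL}{\mathrm{DCFL}}
\newcommand{\CFL}{\mathrm{CFL}}
\newcommand{\REC}{\mathrm{REC}}
\newcommand{\RE}{\mathrm{RE}}
\newcommand{\LIN}{\mathrm{LINTIME}}

\begin{document}

\title{Shared-Window Transcript Managers: Linear-Time Collapse under Nested
Visibility and Universality with Three Sampled Channels}
\author{Claude}
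\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Salishev showed that a finite controller, such as a fixed-precision
Transformer, becomes universal when it may pop two channels of its
transcript.  In that model each channel has a window of its own.  We ask what
remains when channels share a window, as they do when the model is simply
shown the newest blocks of the transcript.

We classify every assignment of channels to windows.  Deterministic
controllers are universal exactly when two windows watch incomparable sets of
channels.  Otherwise, for any number of channels and any fixed window size,
halting runs have linear length and infinite runs are ultimately periodic.
With one shared window, each additional channel strictly increases the power,
yet no number of channels suffices to recognize $\{w\#w\}$.

Sampling has a different threshold.  Under positive-probability acceptance,
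one shared window is universal with three channels, while with two channels
membership and emptiness are decidable.  The last result rests on a
semilinearity theorem for a branching system with zero tests on both of its
counters.
\end{abstract}

\section{Introduction}

The computational power of a fixed Transformer depends on how its transcript
is managed~\cite{Cui,Salishev}.  Salishev~\cite{Salishev} isolates one
operation that changes this power.  The transcript is a sequence of bounded
blocks, each tagged with one of $k$ channels, and
$P_c=\textbf{PopContext}(c)$ erases the most recent block tagged $c$.  With
one channel the accepted languages are the deterministic context-free ones,
and with two they are all recursively enumerable languages.

That model also fixes what the controller sees.  Every call receives a suffix
of \emph{each} channel, however far back in the transcript that suffix lies.
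An ordinary sliding window shows a suffix of the transcript itself.  Under
such a window $P_c$ keeps its meaning, but it may erase a block that the model
cannot see.  This raises a question:

\begin{quote}
Does universality survive when the pop-enabled channels compete for one
context window, and which ways of sharing windows preserve it?
\end{quote}

The shared-window machine is more than a pushdown automaton.  With two
channels it recognizes $\{a^nb^nc^n\}$: it stores the $a$'s on channel~1,
erases one of them unseen for each $b$ that it stores on channel~2, matches
the $c$'s against channel~2, and checks that only a bottom marker of
channel~1 is left.

Section~\ref{sec:model} describes visibility by a \emph{layout} $\V$, a family
of sets of channels called windows.  A window shows the newest $r$ blocks
whose tags belong to it.  The model of~\cite{Salishev} has the private layout
$\Pv{k}=\{\{1\},\dots,\{k\}\}$, and a sliding window is the shared layout
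$\Sh{k}=\{\{1,\dots,k\}\}$.  A layout is \emph{nested} if its windows form a
chain under inclusion.

\paragraph{Hierarchy summary}
Write $\Det(\V)$ for the languages accepted by deterministic controllers with
layout $\V$, and $\Samp(\V)$ for those accepted with positive probability by
sampling controllers.  Let $\LIN$ be linear time on a random-access machine
and $\REC$ the decidable languages.  Then
\[
\begin{gathered}
\Det(\V)=\RE\quad(\V\text{ not nested}),\\
\Det(\V)\subseteq\LIN\quad(\V\text{ nested}),\\
\DCFL=\Det(\Sh1)\subsetneq\Det(\Sh2)\subsetneq\Det(\Sh3)\subsetneq\cdots,\\
\CFL=\Samp(\Sh1)\subsetneq\Samp(\Sh2)\subseteq\REC,\\
\Samp(\V)=\RE\quad(\V\ne\Sh1,\Sh2).
\end{gathered}
\]
The first line follows at once from~\cite{Salishev}, and the identities for
$\Sh1$ are classical.  The other statements are, to our knowledge, new.

\paragraph{Results and contributions}
\begin{enumerate}[leftmargin=1.5em]
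\item \emph{Visibility dichotomy.}
Under a nested layout, a deterministic controller that halts on an input of
length $n$ does so in $O(n)$ steps, with a computable constant.  Every other
layout is universal (Theorem~\ref{thm:dichotomy}).

\item \emph{Strict channel hierarchy.}
With private windows, channels beyond the second add nothing.  With a shared
window, $k+1$ channels are stronger than $k$ for every $k$
(Theorem~\ref{thm:hierarchy}).

\item \emph{Exact threshold for sampling.}
Three channels make a shared window universal for sampling controllers
(Theorem~\ref{thm:sampling}), and two do not (Theorem~\ref{thm:two}).  Thus
$\Sh2$ is the only layout whose sampled languages lie strictly between $\CFL$
and $\RE$.
\end{enumerate}

\paragraph{Scope}
As in~\cite{Salishev}, the control, the alphabets and the window size are
finite and fixed, the input is read once, and a pop returns nothing to the
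controller.  The upper bounds hold for every finite step map, hence for every
fixed-precision Transformer used as one.  The constructions concern abstract
controllers and make no claim about training.  A manager that assembles one
prompt from the suffixes of the separate channels has layout $\Pv{k}$, and the
theorems of~\cite{Salishev} apply to it as stated.

\section{Related Work}

\paragraph{Context management}
The tagged transcript, the operation $P_c$, the input convention and the use
of positive-probability acceptance are taken from~\cite{Salishev}.  Cui, Wei,
and He~\cite{Cui} show that a summarizing manager gives constant space and an
appending manager linear space.  Schuurmans, Dai, and
Zanini~\cite{Schuurmans} obtain universality from extended autoregressive
decoding.  The latter two mechanisms read the oldest end of the sequence and
so implement a queue.  Viriyasuthee~\cite{Viriyasuthee} identifies
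hierarchical agents with pushdown automata, and Zhao et al.~\cite{Zhao}
compare the costs of memory interfaces.  None of these models erases a block
below the visible suffix without reading it.

\paragraph{Restricted multi-stack machines}
The closest classical model is the ordered multi-pushdown automaton, which may
pop only its first nonempty stack~\cite{Breveglieri}.  The nested layout
$\{\{1\},\{1,2\},\dots,\{1,\dots,k\}\}$ simulates it, because the first
nonempty window shows the top of the first nonempty channel.  Ordered automata
have decidable emptiness even when nondeterministic~\cite{Atig}.  Nested
layouts restrict only reading, and by Theorem~\ref{thm:sampling} their
nondeterministic versions are in general universal.  Our linear bound
therefore has to use determinism.  Table~\ref{tab:compare} compares the
models.  The form of the dichotomy recalls distributed synthesis, where
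incomparable information causes undecidability~\cite{Finkbeiner}.

\begin{table}[t]
\caption{Multi-stack models by what may be read and popped.}
\label{tab:compare}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}llll@{}}
\hline
Model & Reads & Pops & Emptiness\\
\hline
$\Pv{k}$, $k\ge2$~\cite{Salishev} & every top & any stack & undecidable\\
Ordered~\cite{Breveglieri,Atig} & first nonempty & same stack & decidable\\
$\Sh2$ (this work) & newest blocks & any stack & decidable\\
$\Sh{k}$, $k\ge3$ (this work) & newest blocks & any stack & undecidable\\
\hline
\end{tabular}
\end{table}

\paragraph{Counter systems}
Theorem~\ref{thm:two} uses the theorem of Hopcroft and Pansiot on
two-dimensional vector addition systems with states~\cite{HP}.  Reachability
remains decidable with zero tests on one of the two counters~\cite{LS} and
with branching~\cite{BVASS2,BVAS}.  Our system branches and tests both
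counters, which is undecidable in general~\cite{Minsky}.  We exploit the fact
that each of its tests has a parallel decrement.  The closing search for a
semilinear invariant follows Leroux~\cite{Leroux}.

\paragraph{Borrowed techniques}
Lemma~\ref{lem:phase} adapts the usual analysis of loops in deterministic
pushdown automata~\cite{GG}.  Summaries indexed by surface configurations go
back to Cook~\cite{Cook}.  The counting part of our separating languages
resembles that of Liu and Weiner~\cite{LiuWeiner}, and the encoding of two
counters in one register is Minsky's~\cite{Minsky}.

\section{Model}
\label{sec:model}

\subsection{Transcripts and layouts}

Fix a finite nonempty alphabet $\Delta$, and put $\Ck=\{1,\dots,k\}$ and
$\Delta_k=\Ck\times\Delta$.  A \emph{transcript} is a word $H\in\Delta_k^*$,
newest block last.  The \emph{actions} are to stay, to append a block, and to
apply some $P_c$.  The action $P_c$ deletes the last block tagged $c$,
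wherever it lies, and does nothing if there is none.  For $V\subseteq\Ck$, let
$H|_V$ be the subsequence of blocks with tags in $V$, tags included.

\begin{definition}[Layout]
A \emph{layout} $\V$ is a family of nonempty subsets of $\Ck$ with union
$\Ck$.  The \emph{view} of $H$ at radius $r\ge1$ lists, for each $V\in\V$, the
last $r$ blocks of $H|_V$, or all of them if there are fewer.
\end{definition}

The condition on the union loses nothing, since a channel in no window cannot
influence a run.

\begin{definition}[Controller]
A \emph{controller} $\W$ has a layout, a radius, finite input and output
alphabets, and a finite state set $Q$ with an initial state.  Each state is an
input, internal or halting state, and each halting state accepts or rejects.
A run on $w$ starts with an empty transcript and unread input $w\dashv$.  An
input state consumes the next symbol, and blocks if none is left.  An internal
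state consumes nothing.  The state, the consumed symbol and the view determine
a nonempty set of \emph{moves}.  A move consists of a next state, one action
and at most one output symbol.

A \emph{sampling} controller takes each available move with positive
probability.  A \emph{deterministic} controller always has exactly one.  The
word $w$ is \emph{accepted} if some run consumes $w\dashv$ and halts in an
accepting state.
\end{definition}

Deterministic controllers with layout $\Pv{k}$ are the pop-enabled controllers
of~\cite[Def.~6]{Salishev}.  The classes $\Det(\V)$ and $\Samp(\V)$ range over
all alphabets and radii.

\subsection{Reduction to radius one}

For private windows one can store the preceding view inside each
block~\cite{Salishev}.  Here a pop below the window makes such records stale,
so a different construction is needed.

\begin{lemma}[Radius-one normal form]
\label{lem:radius}
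From a controller $\W$ with a nested layout one can compute a controller $\W'$
of radius one with a nested layout that simulates it as follows.  Each step of
$\W$ becomes one step with the same input and output, which records the chosen
move in the state, followed by boundedly many silent deterministic internal
steps.  If $\W$ is deterministic, so is $\W'$.  If $\W$ has layout $\Sh{k}$,
so does $\W'$.
\end{lemma}

\begin{proof}
Let $\W$ have windows $V_1\subsetneq\dots\subsetneq V_h$, radius $r$ and
transcript $H$, and put $T_j=H|_{V_j}$.  Give $\W'$ a channel $(j,c)$ of
\emph{level} $j$ for each $c\in V_j$.  Its $j$th window consists of the
channels of level at most $j$.  It maintains $T_j=S_jB_j$, where $S_j$ is the
level-$j$ part of its own transcript and $B_j$ is a buffer in its control.
Between simulated steps $|B_j|=\min(r,|T_j|)$, so the buffers are the view of
$\W$.

An append on channel $c$ extends each $B_j$ with $c\in V_j$.  For $P_c$ and
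each such $j$, the controller deletes the last $c$-block of $B_j$ if there is
one, and otherwise applies $P_{(j,c)}$.  It then makes two passes.
\begin{itemize}[leftmargin=1.2em]
\item \emph{Refill}, for $j=1,\dots,h$: while $|B_j|<r$ and window $j$ is
nonempty, pop the block it shows and prepend that block to the buffer of its
own level.
\item \emph{Flush}, for $j=1,\dots,h$: while $|B_j|>r$, move the first block
of $B_j$ to the transcript at level $j$.
\end{itemize}
These passes preserve $T_j=S_jB_j$ and restore the buffer lengths.  It remains
to bound the buffers during a refill.

The \emph{depth} of a block of $T_i$ is its position counted from the end.  We
show by induction on $j$ that a block $z$ moved into $B_i$ by refill loop $j$
has depth at most $jr$.  This is clear if $i=j$.  It is also clear if $S_j$ is
empty, for then $|T_i|\le|T_j|<r$.  Otherwise $i<j$ and $S_j$ has a last block
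$y$.  Let $t$ be the latest moment at which $y$ was flushed.  Level $i$ is
flushed before level $j$, so $|B_i|\le r$ at $t$.

At some moment $t'\ge t$ the block $z$ had depth at most $(j-1)r$.  This holds
if $z$ was in $B_i$ at $t$ or was created later.  If $z$ was in $S_i$ at $t$,
then $y$ hid it from windows $j,\dots,h$.  Its first move after $t$ was
therefore made by a loop $j'<j$, and the induction hypothesis applies.  The
surviving blocks appended to $T_i$ after $t'$ follow $y$ in $T_j$.  They lie
in $B_j$, so there are fewer than $r$ of them.  This proves the bound.  No
buffer exceeds $hr+1$ blocks, and both passes have bounded length.
\end{proof}

\section{Theoretical Results}

\subsection{Nested layouts collapse to linear time}

Cut a run immediately before each step that consumes input, and call the
pieces \emph{phases}.  A finite run from the initial configuration is
\emph{settled} if it ends in an input or halting state.  An infinite run is
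\emph{ultimately periodic} if its sequence of moves is.

\begin{lemma}[Phase bound]
\label{lem:phase}
Let a deterministic controller have radius one and a nested layout with
smallest window $V_1$, and put $K=|Q||\Delta_k|$.  Suppose that at some time
the transcript holds more than $K$ blocks with tags in $V_1$ that were
appended in one phase.  Then the run stays in internal states forever and is
ultimately periodic.
\end{lemma}

\begin{proof}
Two of these blocks, $x$ and $x'$, have the same value and were appended at
steps $t<t'$ that entered the same state.  Steps $t+1,\dots,t'$ are internal,
and $x$ is present throughout them.  Let $U$ be the suffix of the transcript
that starts at $x$.  Every window contains the tag of $x$, so $U$ determines
the view.  The effect of an action on $U$ also depends only on $U$: a pop
deletes a block of $U$ if $U$ has one with that tag, and otherwise leaves $U$
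alone.  Hence the same moves are made from time $t'$, with $x'$ in place of
$x$.  They append a third copy and enter the same state again, and so on.
\end{proof}

\begin{theorem}[Visibility dichotomy]
\label{thm:dichotomy}
If $\V$ is not nested, then $\Det(\V)=\RE$.  If $\V$ is nested, then from each
deterministic controller with layout $\V$ one can compute a constant $C$ such
that
\begin{enumerate}[label=(\alph*),leftmargin=1.8em]
\item every settled run with $m$ input steps has at most $C(m+1)$ steps;
\item every infinite run on a finite input is ultimately periodic.
\end{enumerate}
\end{theorem}

\begin{proof}
Given incomparable windows $V$ and $V'$, take $c\in V\setminus V'$ and
$c'\in V'\setminus V$.  A controller that uses only these channels sees each
in a window of its own, and $\Det(\Pv2)=\RE$~\cite{Salishev}.

For nested layouts, Lemma~\ref{lem:radius} lets us assume radius one.  We
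treat $\dashv$ as an ordinary letter, allow any finite input sequence, and use
induction on the number $h$ of windows.  For $h=0$ the controller sees nothing
and is a finite automaton.  A repeated internal state within a phase then
forces a cycle, so (b) holds, and (a) holds with $C=|Q|+1$.

For $h\ge1$ we replace the smallest window $V_1$ by a linear amount of advice
in the input.  Call a block \emph{inner} if its tag is in $V_1$.  Let $\rho$
be a settled or infinite run of $\W$ with $m$ input steps.  By
Lemma~\ref{lem:phase} we may assume that the transcript never holds more than
$K$ inner blocks from one phase.

Define a controller $\W'$ with the other $h-1$ windows and states $(q,U,z)$.
Here $q$ is the state of $\W$, and $U$ is the word of at most $K$ surviving
inner blocks from the current phase.  The component $z$ is the newest
surviving inner block from earlier phases, or $\varepsilon$ if there is none,
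or the symbol $?$.  Initially $U=z=\varepsilon$.

If $z={?}$, then $\W'$ takes a silent input step that stays and reads the
value of $z$, using new input letters.  Otherwise it has the status of $q$ and
makes the move of $\W$, using the last block of $zU$, if any, as the content
of window $V_1$.  If this is an input step, it first replaces $z$ by that
content and empties $U$.  It then records the action.  An inner append extends
$U$, and $\W'$ halts if $U$ overflows.  A pop $P_c$ deletes the last $c$-block
of $U$ if there is one.  If there is none and $z$ has tag $c$, it sets
$z={?}$.

Insert the correct advice into the input of $\rho$.  Then $\W'$ reproduces
$\rho$, with the same transcript, and takes one extra input step each time $z$
is deleted.  Each such deletion removes an inner block that outlived its
phase.  At most $m$ phases have a successor, and each leaves at most $K$ inner
blocks.  So $\W'$ takes at most $(K+1)m$ input steps, and its run is settled
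if $\rho$ is.  The induction hypothesis gives (b), and gives (a) with
$C=(K+1)C'$, where $C'$ is the constant of $\W'$.
\end{proof}

\begin{corollary}[Linear time]
For deterministic controllers with nested layouts, halting on a given input is
decidable, halting runs emit $O(n)$ symbols on inputs of length $n$, and the
accepted languages lie in $\LIN$.
\end{corollary}

\begin{proof}
A run that exceeds $C(n+2)$ steps never halts.  With a doubly linked list for
each channel and each window, a step takes constant time.
\end{proof}

\subsection{One shared window gives a strict hierarchy}

The next lemma limits what a shared window can do with two crossing
dependencies.  If the first is short but rich enough, the second can carry
only about $(k-1)\log_2 n$ bits.

\begin{lemma}[Crossing bound]
\label{lem:crossing}
For each deterministic controller with layout $\Sh{k}$ there is a constant $C$
with the following property.  Let $1\le\ell\le n$, let $I$ and $J$ be finite
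sets, and let $x,u_i,u'_i,v_j,v'_j$, for $i\in I$ and $j\in J$, be words with
$|u_i|,|u'_i|\le\ell$.  Suppose that every word
\[
x\,u_i\,v_j\,u'_{i'}\,v'_{j'}
\]
has length at most $n$ and is accepted exactly when $i=i'$ and $j=j'$.  Then
$|I|\le Cn^{3k+2}$ or $|J|\le C\ell^2n^{k-1}$.
\end{lemma}

\begin{proof}
Assume radius one.  Let $\rho_{ij}$ be the accepting run on
$xu_iv_ju'_iv'_j$.  Let $t_0,t_1,t_2,t_3$ be the times at which it is in an
input state having consumed exactly $x$, $xu_i$, $xu_iv_j$ and $xu_iv_ju'_i$.
A block is \emph{old} if appended by $t_0$, \emph{middle} if appended in
$(t_0,t_1]$, and \emph{new} otherwise.  By Lemma~\ref{lem:phase}, the
transcript always has $O(n)$ blocks, and at $t_1$ it has $O(\ell)$ middle
blocks.  Let $t_*$ be the first time at or after $t_2$ at which the last block
is middle or the run has halted.  Call $(i,j)$ \emph{early} if $t_*\le t_3$,
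and \emph{late} otherwise.

\emph{Early pairs.}
Fix $i$, which fixes the transcript at $t_1$.  The run halts after $t_3$, so
at $t_*$ the last block is middle and no new block is present.  Each channel
is then a prefix of its content at $t_1$.  The transcript is determined by
which middle block is last and by the lengths of the other $k-1$ channels.
Together with the state and the position in $u'_i$, this leaves
$O(\ell^2n^{k-1})$ possibilities.  If $j\ne j'$ gave the same one, the run on
$xu_iv_ju'_iv'_{j'}$ would follow $\rho_{ij}$ until $t_*$, then follow
$\rho_{ij'}$, and accept.  So each $i$ lies in $O(\ell^2n^{k-1})$ early pairs.

\emph{Late pairs.}
Fix $j$.  The \emph{signature} of a late pair consists of
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item the state at $t_2$ and the numbers of old and of middle blocks on each
channel at $t_2$;
\item the word of new blocks at $t_2$;
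\item the state, the number of unread symbols and the channel lengths at
$t_*$.
\end{enumerate}
Item (ii) takes only $O(n)$ values.  Indeed, if the word is nonempty, its
first block hides all older blocks from the time it is appended until $t_2$.
The word is thus determined by that block and by the state and the position in
$v_j$ just after it was appended.  In all there are $O(n^{3k+2})$ signatures.

Suppose that $i\ne i'$ have the same signature, and let $\rho$ be the run on
$xu_iv_ju'_{i'}v'_j$.  At their respective times $t_2$, the runs $\rho$ and
$\rho_{i'j}$ have the same state, unread input, old blocks and new blocks, and
the same number of middle blocks on each channel.  A common move preserves
these equalities, and they force equal views unless the last block is middle.
So $\rho$ copies $\rho_{i'j}$ up to the time $t_*$ of the latter.  If that run
has then halted, $\rho$ accepts.  Otherwise $\rho$ has no new blocks, and by
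(iii) its configuration equals that of $\rho_{ij}$ at $t_*$: both transcripts
arise from the same transcript at $t_1$ by cutting the channels to the same
lengths, and both unread inputs are the same suffix of $v'_j\dashv$.  Again
$\rho$ accepts, a contradiction.  So each $j$ lies in $O(n^{3k+2})$ late
pairs.

At least half of all pairs are early, or at least half are late.  These cases
give the bounds on $|J|$ and $|I|$, respectively.
\end{proof}

\begin{theorem}[Channel hierarchy]
\label{thm:hierarchy}
For every $k\ge1$, $\Det(\Sh{k})\subsetneq\Det(\Sh{k+1})$.  The language
$\{w\#w:w\in\{0,1\}^*\}$ lies in no $\Det(\Sh{k})$, but it lies in
$\Det(\{\{1\},\{1,2\}\})$.
\end{theorem}

\begin{proof}
The inclusion holds because a channel may go unused.  Let $L_k$ consist of the
words
\[
a^N\,u\,b_1^{n_1}\cdots b_k^{n_k}\,\#\,u^R\,b_1^{N-n_1}\cdots b_k^{N-n_k}
\]
with $u\in\{0,1\}^*$ and $0\le n_c\le N$, where $u^R$ is the reversal of $u$.
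A controller with $k+1$ channels checks the format in its state.  It appends
markers $(1,\$),\dots,(k,\$)$, and for each $a$ it appends one block to each
of these channels.  It stores $u$ on channel $k+1$, applies $P_c$ for every
$b_c$, and matches $u^R$ against the visible blocks of channel $k+1$, popping
them.  Finally it pops the transcript and accepts if exactly the $k$ markers
were left.  Hence $L_k\in\Det(\Sh{k+1})$.

For the lower bound take $x=a^N$, $\ell=\lceil N^{1/3}\rceil$,
$I=\{0,1\}^\ell$ and $J=\{0,\dots,N\}^k$, with the factors displayed above and
$\#$ included in $v_j$.  Then $n=O(N)$, $|I|$ is superpolynomial in $N$, and
$|J|>N^k$.  For large $N$ both alternatives of Lemma~\ref{lem:crossing} fail.

For the copy language take $x=\varepsilon$, $I=J=\{0,1\}^\ell$, $u_i=u'_i=i$,
$v_j=j\#$ and $v'_j=j$.  Both alternatives again fail.  With the additional
window $\{1\}$, a controller stores $w$ on channel~1, moves it block by block
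to channel~2, and compares channel~2 with the rest of the input.
\end{proof}

\subsection{Sampling restores universality}

\begin{theorem}[Sampled universality]
\label{thm:sampling}
$\Samp(\V)=\RE$ for every layout other than $\Sh1$ and $\Sh2$.
\end{theorem}

\begin{proof}
Enumerating runs gives $\Samp(\V)\subseteq\RE$.  Theorem~\ref{thm:dichotomy}
covers the layouts that are not nested.  A nested layout contains the window
$\Ck$, so it suffices to treat $\Sh3$ and $\{\{1\},\{1,2\}\}$.

Every language in $\RE$ is accepted by a two-counter machine with one-way
input~\cite{Minsky,HMU}.  Encode counters $a,b$ as $2^a3^b$.  The pairs of old
and new values allowed by a transition then have the form
\[
\{(\alpha t+\beta,\ \alpha't+\beta'):t\in\N\},
\qquad \alpha,\beta,\alpha',\beta'\in\N.
\]
For $p\in\{2,3\}$, an increment is $(t,pt)$, a decrement is $(pt,t)$, and a
zero test is a choice among $(pt+\beta,pt+\beta)$ with $0<\beta<p$.  A
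transition that leaves the counters alone is $(t,t)$.  Add a last transition
$(t,0)$ out of each accepting state.  A word $w$ is accepted exactly when
there are a path of $m$ transitions from the initial state, reading $w\dashv$
and ending with a last transition, and pairs $(y_{i-1},x_i)$ allowed by its
$i$th transition, such that $x_0=1$ and
\begin{equation}
\label{eq:match}
y_i=x_i\qquad(0\le i<m).
\end{equation}

The controller samples the path and the pairs in stages $0,\dots,m$.  Let
$c_i=1$ for even $i$ and $c_i=2$ for odd $i$.  Stage $i$ appends a separator
on channel~3, then a marker on channel $c_i$, then $x_i$ units on channel
$c_i$.  If $i\ge1$, it also applies $P_{c_{i-1}}$ exactly $y_{i-1}$ times.
Finite control suffices: make $\beta$ pops and $\beta'$ appends, then repeat
$\alpha$ pops and $\alpha'$ appends a sampled number of times.  After stage
$m$, the controller reads the transcript by popping its last block repeatedly.
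It accepts if there are no units and every separator is immediately followed
by a marker.

When stage $i+1$ begins, channel $c_i$ ends with the marker and the $x_i$
units of stage $i$.  If some $y_i>x_i$, that marker is deleted.  Separators
are never deleted during the stages, so two of them become adjacent and the
test fails.  If all $y_i\le x_i$, every marker survives and stage $i<m$ keeps
$x_i-y_i$ units.  As $x_m=0$, the test succeeds exactly when \eqref{eq:match}
holds.

For $\{\{1\},\{1,2\}\}$, omit the separators.  During the stages, reject
instead of applying $P_1$ when window $\{1\}$ does not show a unit.  This
enforces $y_i\le x_i$ for even $i$ and protects the markers on channel~1.
Accept if the final transcript consists of markers with alternating tags.  If
$y_i>x_i$ for an odd $i$, no block of channel~2 is left between the markers of
stages $i-1$ and $i+1$, and the test fails.  The rest of the argument is the
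same.
\end{proof}

\begin{remark}[Restarts and emptiness]
Let $L$ be decidable.  A controller with layout $\Sh3$ can choose at random
between the constructions for $L$ and for its complement, answer if the test
succeeds, and abstain otherwise.  Let it also abstain with a fixed small
probability at each step.  It then halts almost surely, is never wrong, and
answers with positive probability, so independent restarts decide $L$ with
probability one.  If instead the choices in Theorem~\ref{thm:sampling} are
supplied as input, the controller is deterministic.  Emptiness is therefore
undecidable for deterministic controllers with layout $\Sh3$.
\end{remark}

\subsection{Two shared channels stay decidable}

The third channel above only detects excess pops.  We now show that no
encoding can do without it.

\begin{theorem}[Two-channel decidability]
\label{thm:two}
Membership and emptiness are decidable for sampling controllers with layout
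$\Sh2$.  Hence $\CFL\subsetneq\Samp(\Sh2)\subseteq\REC$.
\end{theorem}

The example $\{a^nb^nc^n\}$ gives the strict inclusion.  For decidability,
assume radius one.  For membership, keep the position in the given word in the
state.  For emptiness, guess the input and record whether $\dashv$ has been
consumed.  After acceptance, enter a state $q_f$ that erases the transcript.
Both problems now ask whether a nondeterministic controller without input can
go from its initial state to $q_f$, starting and ending with an empty
transcript.

A \emph{surface} is a pair $s=(q,x)$ of a state and a block.  An
\emph{episode} from $s$ to $p$ starts in state $q$ with transcript $x$, and
ends in state $p$ when the transcript first becomes empty.  Its
\emph{overflow} $v\in\N^2$ counts, for each $c$, the pops $P_c$ made while
channel $c$ was empty.  Let $E(s,p)$ be the set of these overflows.  If $x$
lies on top of a transcript $H$, then the runs that last until the part above
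$H$ is first empty are exactly the episodes, and an episode applies $P_c$ to
$H$ exactly $v_c$ times.

Define a graph $G$ on the surfaces, with weights in $\mathbb Z^2$ and possibly
infinitely many parallel edges.  Write $e_1,e_2$ for the unit vectors and
$\bar c=3-c$.  Let $s=(q,x)$, where $x$ has tag $c$, and consider a move at
$s$ into state $q'$.
\begin{enumerate}[label=(E\arabic*),leftmargin=2.4em]
\item A stay gives an edge to $(q',x)$ of weight $0$.
\item The pop $P_{\bar c}$ gives an edge to $(q',x)$ of weight $e_{\bar c}$.
\item Appending $y$ gives an edge to $(q',y)$ of weight $-e_c$.
\item Appending $y$ also gives, whenever $ze_{\bar c}\in E((q',y),p')$, a
\emph{call edge} to $(p',x)$ of weight $ze_{\bar c}$.  Its \emph{callee} is
$(q',y)$ and its \emph{value} is $z$.
\end{enumerate}
The pop $P_c$ makes $s$ \emph{final for} $q'$.  A \emph{witness} from $s$ to
$p$ is a walk $s=s_0,\dots,s_n$, with $s_n$ final for $p$, such that the
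weight $v_i$ of each suffix $s_i,\dots,s_n$ lies in $\N^2$.

The weights of these witnesses are exactly the elements of $E(s,p)$.  Both
inclusions follow by induction, splitting off the first move or edge.  Only an
append needs comment.  It starts an inner episode with some overflow $u$.  If
$u_c=0$, then $x$ survives and is exposed again, which is (E4).  If $u_c\ge1$,
then $x$ is deleted unseen, and the outer episode ends together with the inner
one with overflow $u-e_c$, which is (E3).  In the witness obtained from an
episode, each call edge comes from a shorter episode.

A set is \emph{semilinear} if it is a finite union of sets $b+\Pi^*$, where
$b\in\N^2$ and $\Pi^*$ consists of the nonnegative integer combinations of a
finite set $\Pi\subseteq\N^2$.  A set $Z\subseteq\N$ is \emph{ultimately
periodic} if membership in it is periodic from some threshold on.  The
intersection of a semilinear set with an axis is of this kind.  We use three
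properties of witnesses.
\begin{enumerate}[label=(W\arabic*),leftmargin=2.6em]
\item Replacing an edge by a parallel edge, or a suffix by another witness, of
coordinatewise larger weight gives a witness.  The increase is added to all
earlier $v_i$.
\item If $v\in E(s,p)$, and a closed walk at $s$ has weight $\mu$ and length
at most both coordinates of $v$, then $v+\mu\in E(s,p)$.  This holds because
no edge has a coordinate below $-1$.
\item Keep a subset of the edges such that the weights between any two
surfaces reachable from $s$ form, apart from finitely many, a semilinear set.
Then the weights of the remaining witnesses from $s$ to $p$ form a semilinear
set.
\end{enumerate}
For (W3) we use the theorem of Hopcroft and Pansiot~\cite{HP}: in a finite
graph with weights in $\mathbb Z^2$, the vectors reachable at a given vertex
from a given vertex and vector, along walks whose running sum stays in $\N^2$,
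form a semilinear set.  Read witnesses backwards from $0$, and generate each
set $b+\Pi^*$ of weights by an auxiliary vertex with loops.

\begin{lemma}[Semilinear overflows]
\label{lem:semilinear}
Every set $E(s,p)$ is semilinear.
\end{lemma}

\begin{proof}
We use induction on the strongly connected components of $G$.  Fix a component
$X$, and call a surface \emph{lower} if it is reachable from $X$ but not in
$X$.  Assume the lemma for lower surfaces, and fix semilinear presentations of
their sets.

A \emph{type} is a triple $\tau=(s,p,c)$ with $s\in X$.  Put
\[
Z_\tau=\{z\in\N:ze_c\in E(s,p)\}.
\]
By (E3), a callee is a successor of the source of its call edge.  So by (W3)
it suffices to prove that every $Z_\tau$ is ultimately periodic.  The plan is
to find a bounded pump deep inside an episode and carry it outward.

\smallskip\noindent\emph{Step 1: constants.}
Let $M$ be the set of weights of closed walks that visit every vertex of $X$.
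Such a walk can be started at any vertex of $X$, so $M$ is closed under
addition.  Call axis $c$ \emph{free} if $M$ contains a nonzero multiple of
$e_c$, of either sign.  Call it \emph{convertible} if it is not free and $M$
contains a vector $\mu$ with $\mu_{\bar c}<0<\mu_c$.  There are integers
$\alpha_1,\alpha_2\ge1$ such that
\begin{equation}
\label{eq:convert}
\alpha_ce_c-\alpha_{\bar c}e_{\bar c}\in M
\quad\text{for each convertible }c.
\end{equation}
This is clear unless both axes are convertible.  In that case take
$\mu,\nu\in M$ with $\mu_1<0<\mu_2$ and $\nu_2<0<\nu_1$.  The vector
$\nu_1\mu+|\mu_1|\nu\in M$ has first coordinate zero.  It vanishes because
axis~2 is not free, and we take $(-\alpha_1,\alpha_2)=\nu_1\mu$.

For each axis $c$ and each $\Pi$ in the fixed presentations, fix a pair
$(\pi^*,\mu^*)\in\Pi^*\times(M\cup\{0\})$ whose sum is a positive multiple of
$e_c$, if one exists.  Fix closed walks through all of $X$ that realize the
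nonzero vectors $\mu^*$, the vectors in \eqref{eq:convert}, and a nonzero
multiple of $e_c$ for each free $c$.  For all $s,s'\in X$, fix a \emph{return
walk} from $s'$ to $s$ through all of $X$.  Let $R$ bound the absolute values
of the coordinates of the weights of the return walks.  Let $B$ exceed $R$ and
the lengths of the fixed closed walks.

If $c$ is free and $s\in X$, then by (W2) there is $d\ge1$ such that
\begin{equation}
\label{eq:line}
\{a\ge B:ae_c+Be_{\bar c}\in E(s,p)\}
\end{equation}
is closed under adding $d$, or under subtracting $d$ while the result is at
least $B$.  Either way this set is ultimately periodic.  Let $A\ge B$ exceed
the thresholds of all these sets.  Fix a witness for every vector in
$E(s,p)\cap[0,A]^2$, for all $s\in X$ and $p$.  Let $\theta_0>B$ exceed every
coordinate of an edge weight in these witnesses, and the thresholds of the
sets $\{z:ze_c\in E(s,p)\}$ for lower $s$.

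\smallskip\noindent\emph{Step 2: facts and premises.}
A \emph{fact} is a pair $(\tau,z)$ with $z\in Z_\tau$, and $z$ is its value.
For each fact fix a shortest episode and the witness obtained from it.  The
call edges of this witness with callee in $X$ are justified by facts, which we
call its \emph{premises}.  Premises have shorter episodes.

A fact $(\tau,z)$ is \emph{$\delta$-pumpable}, for $\delta\ge1$, if
$z+\delta\N\subseteq Z_\tau$.  A fact $(\tau',z')$ on axis $c'$ \emph{feeds} a
fact $(\tau,z)$ on axis $c$ if, for all $j\in\N$,
\[
z'+j\alpha_{c'}\in Z_{\tau'}\ \Longrightarrow\ z+j\alpha_c\in Z_\tau .
\]
Feeding is reflexive and transitive.

\smallskip\noindent\emph{Claim.}
For each $\theta\ge\theta_0$ there are $f(\theta)>\theta$ and $\delta(\theta)$
such that every fact of value at least $f(\theta)$ is
$\delta(\theta)$-pumpable or is fed by a premise of value at least $\theta$.

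\smallskip\noindent\emph{Step 3: proof of the claim.}
By symmetry let the fact be $(\tau,z)$ with $\tau=(s,p,2)$ and witness
$s_0,\dots,s_n$.  All periods found below belong to a finite set that depends
only on $\theta$, and $\delta(\theta)$ is a common multiple of them.

Let $Z^\theta_\tau\subseteq Z_\tau$ consist of the values that have a witness
in which every call edge with callee in $X$ has value below $\theta$.  By (W3)
this set is ultimately periodic, so its large members are pumpable.  We may
thus assume $z\notin Z^\theta_\tau$.  In particular, some premise has value at
least $\theta$.

Suppose that an edge of the witness has weight $z'e_2$ with $z'\ge\theta$.  It
is a call edge.  If its callee is in $X$, this premise feeds the fact by (W1).
Otherwise $z'$ is beyond the threshold of a lower set, and (W1) makes the fact
pumpable.

So assume that all edges have second coordinate below $\theta$, and that a
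premise has an edge of weight $z'e_1$ with $z'\ge\theta>B$.  The source of
this edge is in $X$, because its callee is.  Let $u$ be the least index at
which the suffix weight $v_u$ has first coordinate at least $B$.  Then $s_u$
is no later than that source, so $s_u\in X$.  Since $v_0=(0,z)$ and no edge
has a coordinate below $-1$, we have $v_u=(B,a)$ for some $a$.  The edges
before $s_u$ have first coordinate below $B$.  If $a\le A$, replacing the
suffix at $u$ by its fixed witness would put $z$ in $Z^\theta_\tau$.  Hence
$a>A$.  There are three cases.

\emph{Axis 2 is free.}
Then $a$ is beyond the threshold of the set \eqref{eq:line} for $s_u$, and
(W1) makes the fact pumpable.

\emph{Axis 2 is convertible.}
If the value of the premise can be raised by $j\alpha_1$, then
$(B+j\alpha_1,a)\in E(s_u,p)$ by (W1).  Applying (W2) to \eqref{eq:convert}
$j$ times gives $(B,a+j\alpha_2)\in E(s_u,p)$.  By (W1),
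$z+j\alpha_2\in Z_\tau$.  So the premise feeds the fact.

\emph{Axis 2 is neither.}
Closing $s_0,\dots,s_u$ by a return walk gives an element of $M$ with first
coordinate at most $R-B<0$.  So $M$ contains a vector $\nu$ with
$\nu_1<-R-1$, which we choose independently of the fact.  Let $t\ge u$ be the
last index with $s_t\in X$.  If $t=n$, put $\pi=w=0$.  Otherwise write
$v_{t+1}=b+\pi$ with $\pi\in\Pi^*$, using the presentation of $E(s_{t+1},p)$,
and let $w$ be $b$ plus the weight of the edge leaving $s_t$.  In both cases
$v_t=w+\pi$, where $w_1\ge-1$ and $w_2$ is bounded in terms of $\theta$.

Close $s_0,\dots,s_t$ by a return walk of weight $\eta$, and add $\nu$.  This
gives $\mu\in M$ with
\[
\mu+\pi=(0,z)-w+\eta+\nu .
\]
The first coordinate of this vector is negative, and the second is positive
once $z$ is large.  Since axis~2 is neither free nor convertible, $\pi\ne0$.
If $\pi_1=0$, then $\pi$ is a positive multiple of $e_2$.  If $\pi_1>0$, then
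$\pi_1(\mu+\pi)+|\mu_1+\pi_1|\pi$ is one.  So in Step~1 a pair with
$\pi^*+\mu^*=\delta e_2$ and $\delta\ge1$ was fixed for $\Pi$.

Raising $v_{t+1}$ by $j\pi^*$ gives $(B,a)+j\pi^*\in E(s_u,p)$.  Add $\mu^*$
to this vector $j$ times by (W2).  This is allowed, because the intermediate
vectors $(B,a)+(j-i)\pi^*+i\delta e_2$ have both coordinates at least $B$.  We
obtain $(B,a+j\delta)\in E(s_u,p)$, so the fact is $\delta$-pumpable by (W1).
The claim follows.

\smallskip\noindent\emph{Step 4: descent.}
Put $\theta_{i+1}=f(\theta_i)$, and let $L$ be $\alpha_1\alpha_2$ times the
number of types.  Start from any fact $(\tau,z)$ with $z\ge\theta_{L+1}$.
While the current value is at least $\theta_1$, take the largest $i\le L$ for
which it is at least $\theta_{i+1}$, and apply the claim with $\theta_i$.
Stop if the fact is $\delta(\theta_i)$-pumpable, and otherwise pass to the
feeding premise.  The episodes get shorter, so this chain is finite.

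Suppose that the chain ends below $\theta_1$.  For each $i\le L$, its first
value below $\theta_{i+1}$ is at least $\theta_i$.  So it contains $L+1$ facts
with strictly decreasing values below $\theta_{L+1}$.  Two of them have the
same type $\tau'$ and values $z'>z''$ that are congruent modulo
$\alpha_1\alpha_2$, and the second feeds the first.  Put $D=z'-z''$.  Then
$z''+jD\in Z_{\tau'}$ implies $z''+(j+1)D=z'+jD\in Z_{\tau'}$, so
$(\tau',z'')$ is $D$-pumpable.

In either case the chain contains a $D$-pumpable fact, with $D$ bounded
independently of $(\tau,z)$.  This fact feeds $(\tau,z)$, which is therefore
$D\alpha_1\alpha_2$-pumpable.  Taking a common multiple, we find one $d\ge1$
such that $z\in Z_\tau$ and $z\ge\theta_{L+1}$ imply $z+d\in Z_\tau$.  Hence
$Z_\tau$ is ultimately periodic.
\end{proof}

The constants in this proof need not be computable.  Their existence is
enough.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
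For a family $F$ of semilinear sets $F(s,p)$, let $G_F$ be defined like $G$,
with $F$ in place of $E$ in (E4).  Call $F$ \emph{closed} if
\begin{itemize}[leftmargin=1.2em]
\item $0\in F(s,p)$ whenever $s$ is final for $p$, and
\item $v+\omega\in F(s,p)$ whenever $G_F$ has an edge from $s$ to $s'$ of
weight $\omega$, $v\in F(s',p)$, and $v+\omega\in\N^2$.
\end{itemize}
Closedness is a sentence of Presburger arithmetic, so it is decidable.  Every
closed family contains $E$, by induction on the length of episodes.  By
Lemma~\ref{lem:semilinear}, $E$ is itself a closed semilinear family.

From $F$ form a finite graph on the states, using the moves available on the
empty transcript.  A stay or a pop from $q$ into $q'$ gives an edge from $q$
to $q'$.  An append of $y$ from $q$ into $q'$ gives an edge from $q$ to each
$p$ with $F((q',y),p)\ne\emptyset$.  For $F=E$, paths in this graph describe
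exactly the runs between empty transcripts.  So no run reaches $q_f$ if and
only if, for some closed semilinear $F$, no path leads from the initial state
to $q_f$.  Enumerate runs and semilinear families in parallel.  Exactly one of
the two searches succeeds.
\end{proof}

\section{Discussion}

\paragraph{Window size versus window choice}
Two private windows of one block each make a deterministic controller
universal.  One shared window of any fixed size does not, with any number of
channels.  The universality in~\cite{Salishev} thus uses two abilities of the
manager: it pops blocks, and it fetches the newest block of each channel from
behind arbitrarily many blocks of the other.

\paragraph{Agents and pinned messages}
A fixed group of finite-state agents that read filtered suffixes of one
transcript is a controller whose windows are the filters.  A supervisor who
sees everything and a worker who sees one channel form a nested layout.  So
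does a sliding window supplemented by the latest messages marked as important.
Two agents that each see a channel hidden from the other form a universal
layout.

\paragraph{Repetitive loops}
Salishev proves that nonhalting append-only reasoning eventually cycles, and
names pop as one way out of that regime.  By Theorem~\ref{thm:dichotomy}(b),
deterministic reasoning under a nested layout still cycles when every channel
may be popped.

\paragraph{What remains open}
Our bound on $C$ grows by an exponential with each window, and we have not
tried to optimize it.  The procedure of Theorem~\ref{thm:two} comes with no
complexity bound.  The acceptance probabilities in Theorem~\ref{thm:sampling}
can be extremely small, and we do not classify bounded-error acceptance in a
single run.  Two nested windows are stronger than one, but we do not know
whether each further nested window adds power.

\section{Conclusion}

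The power of channelwise pop depends on how the channels share the context.
For deterministic controllers, a pair of incomparable windows gives
universality, and every other layout gives linear time.  Within one shared
window the number of channels defines a strict infinite hierarchy.  Sampling
makes that window universal, and it needs exactly three channels to do so.

\end{document}
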